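\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ELU}{\mathrm{ELU}}
\newcommand{\LR}{\mathrm{LeakyReLU}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Changing the Activation Function of Deep Narrow Networks\\ without Adding Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with LeakyReLU, ELU and SELU are known to approximate one another at equal width, even when the slope of LeakyReLU is fixed. For accuracy $\eps$, the known constructions spend on the order of $1/\eps$ layers on each layer that they replace. We ask how many layers are really needed. At every width $k\ge2$, we show that a LeakyReLU network with one fixed slope $\beta$ needs $\Theta(\log(1/\eps))$ layers to simulate a slope that is not an integer power of $\beta$, while at width one it needs $\Theta(1/\eps)$. We also show that fixed and variable slopes give exactly the same functions on compact sets if and only if the width exceeds the input dimension. For $k\ge2$, LeakyReLU with variable slopes simulates ELU, CELU, SELU and Softplus at the optimal depth $\Theta(\log(1/\eps))$. Conversely, any single ELU, CELU or SELU simulates a LeakyReLU layer with at most $54$ layers, whatever the accuracy, although CELU cannot do so at any depth when $k=1$. Altogether, these five variants of ReLU simulate one another at the same width $k\ge2$ with $O(\log^2(1/\eps))$ layers. The main tool is a planar homeomorphism that folds a thin strip into a U shape, so that one subnetwork acts on both halves of an interval at once.
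\end{abstract}

\section{Introduction}
The expressive power of a deep narrow network depends on its width, its depth and its activation function. A result for one activation function is usually carried over to another by simulation: each neuron of the first kind is replaced by a small network of the second kind. This is easy when a few additional neurons per layer are allowed. Near the minimum width for universal approximation there are none to spare, and the simulation has to be paid for with depth.

Yang, Zhou and Zhou \cite{YZZ} carried out such simulations for variants of ReLU. They showed that, at any given width, networks with LeakyReLU, ELU or SELU have the same closure as networks with a LeakyReLU of one fixed slope. They also observed that fixing the slope can cost depth, since one layer of slope $0.1$ cannot approximate a layer of slope $0.2$. Their construction, on the other hand, uses on the order of $1/\eps$ layers. This leads to the question of the present paper: \emph{how much depth does it cost to change the activation function when the width must stay the same?}

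\subsection{Why the Depth of a Simulation is Important}
An equality of closures transfers minimum width results, but it does not transfer approximation rates. An overhead of $1/\eps$ layers turns exponential convergence in the depth into algebraic convergence, whereas a polylogarithmic overhead keeps it faster than every power. The overhead also measures how much a trainable activation parameter adds to the expressive power of a network.

\subsection{Our Contributions}
Table \ref{tab} compares our bounds with earlier ones. As in \cite{YZZ}, the \emph{variants of ReLU} are LeakyReLU, ELU, CELU, SELU and Softplus. Our results fall into three parts.
\begin{itemize}
\item We determine the cost of a fixed slope. It is $\Theta(1/\eps)$ at width one and $\Theta(\log(1/\eps))$ at every larger width (Theorem \ref{thm:slope}).
\item We show that fixing the slope loses no function on compact sets if and only if the width exceeds the input dimension (Theorem \ref{thm:exact}). This covers every width at which LeakyReLU networks are uniformly universal.
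\item We show that at width $k\ge2$ all variants of ReLU simulate one another at polylogarithmic depth, and in several cases at constant depth (Theorems \ref{thm:curved}, \ref{thm:elu} and \ref{thm:softplus}). The condition $k\ge2$ cannot be dropped (Proposition \ref{prop:one}).
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\caption{Depth used to simulate one layer of width $k$ with accuracy $\eps$. Here $r_\alpha=\LR_\alpha$, and $\alpha\notin\beta^{\Z}$ in the rows that involve both $r_\alpha$ and $r_\beta$.}
\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Network activation & Simulated activation & Width & Depth\\
\hline\hline
\cite{Duan,YZZ} & $r_\beta$ & $r_\alpha$ & $k$ & $O(1/\eps)$\\
\cite{YZZ} & ELU, SELU (all parameters) & $r_\alpha$ & $k$ & $O(1/\eps)$\\
\cite{ZLZ} & ELU, CELU, SELU, Softplus & $r_\alpha$ & $2k$ & $1$\\
\hline
Theorem \ref{thm:slope} & $r_\beta$ & $r_\alpha$ & $k=1$ & $\Theta(1/\eps)$\\
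Theorem \ref{thm:slope} & $r_\beta$ & $r_\alpha$ & $k\ge2$ & $\Theta(\log\frac1\eps)$\\
Theorem \ref{thm:curved} & LeakyReLU (all slopes) & other variants & $k\ge2$ & $\Theta(\log\frac1\eps)$\\
Theorem \ref{thm:curved} & $r_\beta$ & other variants & $k\ge2$ & $O(\log^2\frac1\eps)$\\
Theorem \ref{thm:elu} & one ELU, CELU or SELU & $r_\alpha$ & $k\ge2$ & $\le54$\\
Theorem \ref{thm:softplus} & Softplus & all variants & $k\ge2$ & $O(\log^2\frac1\eps)$\\
Proposition \ref{prop:one} & CELU, Softplus & $r_\alpha$, $\alpha\ne1$ & $k=1$ & impossible\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
Bounds on the minimum width were obtained in \cite{HS,KL,Hwang,KMP,YZZ}, and recently by Chu and Weinkove \cite{CW}. The closest precursors of our work are \cite{YZZ} and the paper of Duan, Li, Ji and Cai \cite{Duan}. The latter identifies the width-one networks of slope $\beta$ as the piecewise linear functions whose slopes are proportional to powers of $\beta$, and approximates smooth strictly monotone functions by them at depth $O(1/\eps)$. The simulations in these two papers treat each coordinate separately. Theorem \ref{thm:slope} shows that no method of this kind can beat $1/\eps$ for a fixed slope. Its lower bound uses the determinant version of the slope restriction in \cite{Duan}.

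Zhang, Lu and Zhao \cite{ZLZ} simulate ReLU networks by many activation functions with three times the width and twice the depth. For ELU, CELU, SELU and Softplus they need no increase in either. Applied to a LeakyReLU, which is a combination of two ReLUs, this doubles the width.

Several of our tools have well-known sources. Doubling the number of linear pieces by a reflection is the idea behind the sawtooth constructions of Telgarsky \cite{Tel} and Yarotsky \cite{Yar}. Their folds are not injective, so they cannot be used when all coordinates have to be preserved. Shortening words by conjugation is a standard device in transformation groups \cite{CF}, and our question is analogous to the one answered for quantum gates by the Solovay--Kitaev theorem \cite{DN}. We use the addition law of the exponential as in shift-and-add algorithms \cite{Wal}, second-order expansions of a neuron as in \cite{KL}, and H\'enon-like maps as building blocks as in \cite{Tur}.

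\subsection{Notations}
\begin{itemize}
\item \textbf{Norms}: distances are measured in the maximum norm, and $x_+=\max(x,0)$.
\item \textbf{Piecewise linear (PL)}: continuous, with finitely many affine pieces.
\item \textbf{LeakyReLU}: for $\alpha>0$, $r_\alpha(x)=x$ if $x\ge0$ and $r_\alpha(x)=\alpha x$ if $x<0$. We write $\LR=\{r_\alpha:\alpha>0\}$. The other activation functions are listed in Appendix \ref{app:formulae}.
\item \textbf{Fixed slope}: $\beta\ne1$ is a positive number, and $\beta^{\Z}=\{\beta^j:j\in\Z\}$. Since $r_{1/\beta}(x)=-r_\beta(-x)/\beta$, we assume $\beta>1$ in proofs.
\item \textbf{Stretch}: $K_{c,\alpha}(x)=x+(\alpha-1)(x-c)_+$ for $c\in\R$ and $\alpha>0$.
\item \textbf{Planar maps}: $P_t(x,y)=(t(x),y)$ and $S_g(x,y)=(x,y+g(x))$.
\end{itemize}

\section{Preliminary}
This section defines the quantity that we study and reduces its upper bounds to the plane.

\subsection{Networks and Simulation Depth}
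All activation functions are continuous and have a nonzero derivative at some point.

\begin{definition}[Set of Networks]
Let $\sigma$ be an activation function or a set of them. The set $N^\sigma_{m,n,k}$ consists of the maps
\[
T_L\circ\sigma_L\circ T_{L-1}\circ\dots\circ\sigma_1\circ T_0:\R^m\to\R^n,
\]
where the $T_i$ are affine and each $\sigma_i\in\sigma$ acts componentwise on $\R^k$. We call $k$ the width and $L$ the depth. The weights are unrestricted.
\end{definition}

\begin{definition}[Simulation Depth]
Let $\tau:\R\to\R$ act componentwise, and let $R\ge1$. We denote by $D_k(\sigma,\tau;R,\eps)$ the least depth of a network in $N^\sigma_{k,k,k}$ that is within $\eps$ of $\tau$ on $[-R,R]^k$. It is $\infty$ if no such network exists. Asymptotic notation refers to $\eps\to0$ with the other arguments fixed.
\end{definition}

\begin{definition}[Cost]
A map $F:\R^2\to\R^2$ has \emph{cost} $L$ for $\sigma$ if it is a locally uniform limit of networks in $N^\sigma_{2,2,2}$ of depth at most $L$. A function $t:\R\to\R$ has cost $L$ if $P_t$ does.
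\end{definition}

Thus a cost is always an upper bound. Affine maps have cost $0$, costs add under composition, and a locally uniform limit of maps of cost $L$ has cost $L$. If $\sigma'(a)\ne0$, then $(\sigma(a+\delta y)-\sigma(a))/(\delta\sigma'(a))\to y$ locally uniformly as $\delta\to0$. Hence one neuron can carry a coordinate through a layer with arbitrarily small error, and each member of $\sigma$ has cost $1$.

\begin{proposition}[Reduction to the Plane]\label{prop:plane}
Let $\tau$ be locally Lipschitz. There are constants $M$ and $C$, depending only on $\tau$ and $R$, with the following property. If $0<\eps\le1/4$ and a map of cost $L$ is within $\eps$ of $P_\tau$ on $[-M,M]^2$, then $D_k(\sigma,\tau;R,C\eps)\le3L$ for every $k\ge2$.
\end{proposition}
\begin{proof}
Let $M=R+3+\max_{|x|\le R+1}|\tau(x)|$, and take a planar network of depth at most $L$ within $2\eps$ of $P_\tau$ on $[-M,M]^2$. Apply it in parallel to the coordinate pairs $(1,2),(3,4),\dots$, then to $(2,1),(4,3),\dots$, and finally to $(k,1)$ if $k$ is odd. Unused coordinates are carried along with error at most $\eps$ per round. Each coordinate comes first in a pair exactly once, and it moves by at most $2\eps$ in each of the other rounds. The Lipschitz bound for $\tau$ on $[-R-1,R+1]$ completes the proof.
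\end{proof}

\subsection{Kinks and Shears}
\begin{definition}[Kink]
Let $\ell:\R^k\to\R$ be a nonconstant affine function with linear part $\ell_0$. A \emph{kink} is a map $B_{\ell,v}(z)=z+\ell(z)_+v$ whose \emph{ratio} $1+\ell_0(v)$ is positive. A kink of ratio $1$ is an \emph{elementary shear}. We write $G_\beta$ for the group generated by the invertible affine maps of $\R^k$ and the kinks of ratio $\beta$.
\end{definition}

A kink of ratio $\alpha\ne1$ takes the form $(K_{0,\alpha}(x),y)$ in affine coordinates $(x,y)\in\R\times\R^{k-1}$ such that $x=\ell$ and $y$ is constant along $v$. Note that $K_{0,\alpha}(x)=-r_\alpha(-x)$. In the plane, every elementary shear other than the identity is affinely conjugate to $S_{\ReLU}$. Finally,
\[
B_{\ell,w}\circ B_{\ell,v}=B_{\ell,\,v+(1+\ell_0(v))w},
\]
so the kinks with a given $\ell$ form a group, on which the ratio is multiplicative.

\begin{lemma}[Shears from a Fixed Slope]\label{lem:shear}
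The group $G_\beta$ contains all elementary shears, and each of its elements agrees on any compact set with a network in $N^{r_\beta}_{k,k,k}$. For $r_\beta$, a planar elementary shear has cost $2$, and $K_{c,\beta^j}$ has cost $|j|$.
\end{lemma}
\begin{proof}
On a compact set, a kink of ratio $\beta^{\pm1}$ is computed by one layer, since the coordinates $y$ can be shifted into the positive half-line and back. An elementary shear $E$ equals $(EB^{-1})B$, where $B$ is any kink of ratio $\beta$ with the same $\ell$, and $EB^{-1}$ is a kink of ratio $1/\beta$. The function $K_{c,\beta^j}$ is the $j$-th iterate of $K_{c,\beta}$.
\end{proof}

\section{Minimum Depth for Simulation at Equal Width}
Subsection \ref{sec:slope} treats the fixed slope, first for approximation and then for exact representation. Subsection \ref{sec:variants} treats the remaining variants of ReLU.

\subsection{The Cost of a Fixed Slope}\label{sec:slope}
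For $t:\R\to\R$ and $b\in\R$, define the reflection
\[
\mathcal R_bt(x)=\begin{cases}t(x),&x\le b,\\ 2t(b)-t(2b-x),&x\ge b.\end{cases}
\]
This operation can double the number of pieces of $t$. Nevertheless it adds only a constant to the cost. The reason is that the second coordinate, although occupied, can be scaled down until the data lie in a thin strip. Four shears fold this strip into a U shape with horizontal arms. One application of $P_t$ then acts on both arms, and four more shears unfold the strip.

\begin{lemma}[Reflection at Constant Cost]\label{lem:reflect}
Let $\sigma=r_\beta$ or $\sigma=\LR$. If an increasing PL homeomorphism $t$ of $\R$ has cost $L$, then $\mathcal R_bt$ has cost $L+16$ for every $b$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reflect}.
\end{proof}

Repeated reflection mixes two available slopes on an exponentially fine scale.

\begin{lemma}[Approximation of a Stretch]\label{lem:stretch}
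Let $\alpha,M>0$, $c\in\R$ and $n\in\mathbb N$. There is an increasing PL homeomorphism $t$, of cost $16n+2|\log_\beta\alpha|+2$ for $r_\beta$, which is the identity on $(-\infty,c]$ and is within $\alpha M2^{-n}$ of $K_{c,\alpha}$ on $[c,c+M]$.
\end{lemma}
\begin{proof}
Assume $c=0$ and put $h=M2^{-n}$. Choose $\gamma=\beta^j$ with $|j|\le|\log_\beta\alpha|+1$ and $\theta\in[0,1]$ such that $\alpha=\theta\gamma+1-\theta$. Let $t_0$ fix $0$, have slope $\gamma$ on $[0,\theta h]$, and have slope $1$ elsewhere. It is a composition of two stretches and has cost $2|j|$. Put $t_{i+1}=\mathcal R_{2^ih}t_i$. By induction, $t_i$ is the identity on $(-\infty,0]$, and $t_i(ph)=\alpha ph$ for $p=0,\dots,2^i$. Since $t_n$ is increasing, it is within $\alpha h$ of $\alpha x$ on $[0,M]$. Lemma \ref{lem:reflect} gives its cost.
\end{proof}

If $\alpha\in\beta^{\Z}$, then $r_\alpha$ is itself an $r_\beta$ network. All other slopes behave alike.

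\begin{theorem}[Minimum Depth for a Fixed Slope]\label{thm:slope}
Let $\alpha>0$ and $\alpha\notin\beta^{\Z}$. Then
\[
D_k(r_\beta,r_\alpha;R,\eps)=\begin{cases}\Theta(1/\eps),&k=1,\\ \Theta(\log(1/\eps)),&k\ge2.\end{cases}
\]
For $k\ge2$, the constant in the upper bound does not depend on $k$.
\end{theorem}
\begin{proof}
The upper bound for $k\ge2$ follows from Lemma \ref{lem:stretch} and Proposition \ref{prop:plane}. For $k=1$ it is known \cite{Duan,YZZ}. It also follows by writing the function $t_n$ above as a composition of $O(2^n)$ stretches with slopes $\gamma^{\pm1}$.

For the lower bound, let $\Phi\in N^{r_\beta}_{k,k,k}$ have depth $L$, weight matrices $W_i$ and error at most $\eps$. The sign patterns of the neurons cover $\R^k$ by $N\le2^{kL}$ convex polyhedra. On each of them $\Phi$ is affine, with determinant in $\beta^{\Z}\prod_i\det W_i$. If $k=1$ we can take $N\le L+1$, because the input of each layer is a monotone function, so that each layer adds at most one breakpoint.

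On the cubes $Q_+=[0,1]^k$ and $Q_-=[-1,0]\times[0,1]^{k-1}$, the target is linear with matrices $I$ and $\operatorname{diag}(\alpha,1,\dots,1)$. Each cube meets one of the polyhedra in a convex set of volume at least $1/N$. By Fubini's theorem, this set contains a segment of length at least $1/N$ in each coordinate direction. Hence the matrices $A_\pm$ of $\Phi$ on these two sets differ from the target matrices by at most $2\eps N$ in every entry.

If $\eps N$ is smaller than a suitable constant $c(\alpha,\beta,k)>0$, then $\det A_+\ne0$, and $\det A_-/\det A_+$ is closer to $\alpha$ than any element of $\beta^{\Z}$ is. This is impossible, since the quotient lies in $\beta^{\Z}$. Therefore $N\ge c/\eps$, which gives both lower bounds.
\end{proof}

The determinant argument needs the data to fill an open subset of the hidden layer. When they do not, the simulation can be made exact. The next theorem shows that this is the only situation in which it always can, even for scalar outputs.

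\begin{theorem}[Exact Equivalence between LeakyReLU Networks]\label{thm:exact}
Let $m,n,k\ge1$. The sets $N^{r_\beta}_{m,n,k}$ and $N^{\LR}_{m,n,k}$ have the same restrictions to every compact subset of $\R^m$ if and only if $k>m$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

\subsection{Simulation between Variants of ReLU}\label{sec:variants}
Two reflections produce a translated copy of a function, and a translate of the exponential is a multiple of the exponential. Lemma \ref{lem:reflect} therefore also gives short simulations of the curved variants.

\begin{theorem}[Simulation by LeakyReLU]\label{thm:curved}
Let $k\ge2$, and let $\tau$ be an ELU, CELU, SELU or Softplus function, the sigmoid, or $\tanh$. Then
\[
D_k(\LR,\tau;R,\eps)=\Theta(\log(1/\eps)),\qquad D_k(r_\beta,\tau;R,\eps)=O(\log^2(1/\eps)).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:curved}.
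\end{proof}

For the opposite direction we need an operation that straightens a graph. Define the tangent extension
\[
\mathcal T_at(x)=\begin{cases}t(a)+t'(a)(x-a),&x\le a,\\ t(x),&x\ge a.\end{cases}
\]
To realize it, we contract the part of a thin strip to the left of $a$ until $t$ is almost affine on it, apply $P_t$, and undo the contraction.

\begin{lemma}[Tangent Extension by Four Shears]\label{lem:tangent}
Let $t:\R\to\R$ be continuous and increasing, Lipschitz on $[a-1,\infty)$, and $C^2$ near $a$ with $t'(a)>0$. There is a constant $C$ such that the following holds for all $M\ge1$ and $0<\eps<1/2$. The map $P_{\mathcal T_at}$ is within $\eps$, on $[-M,M]^2$, of a composition of one copy of $P_t$ and four copies of $S_{\ReLU}$, alternating with affine maps whose coefficients are at most $(M/\eps)^C$ in absolute value. On this square, the copy of $P_t$ only receives points with first coordinate at least $a-1/2$.
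\end{lemma}
\begin{proof}
See Appendix \ref{app:tangent}.
\end{proof}

The tangent lines of ELU have a continuum of slopes, so the obstruction of Theorem \ref{thm:slope} disappears.

\begin{theorem}[Simulation by ELU, CELU and SELU]\label{thm:elu}
Let $\sigma$ be a single ELU, CELU or SELU function, and let $k\ge2$. Then
\[
D_k(\sigma,r_\alpha;R,\eps)\le54\qquad\text{for all }\alpha>0,\ R\ge1,\ \eps>0.
\]
Moreover, $D_k(\sigma,\tau;R,\eps)$ is at most $57$ if $\tau$ is an ELU, CELU or SELU function, and it is $O(\log(1/\eps))$ if $\tau$ is a Softplus function, the sigmoid, or $\tanh$.
\end{theorem}
\begin{proof}
After rescaling the input and the output, $\sigma=\ELU_\mu$ for some $\mu>0$. We first show that elementary shears have cost $2$.

If $\mu\ne1$, then $\sigma(\delta x)/\delta\to r_\mu(x)$ as $\delta\downarrow0$, and Lemma \ref{lem:shear} applies. If $\mu=1$, put $q(x)=\min(x,0)^2/2$. Then, locally uniformly,
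\[
\frac{\sigma(\delta x+\delta^2y)-\delta x}{\delta^2}\to y+q(x),\qquad \frac{q(x-\delta)-q(x)}{\delta}\to(-x)_+ .
\]
The first limit shows that $S_q$ has cost $1$, with the second neuron carrying $x$. The same is true of its affine conjugates, so the second limit shows that elementary shears have cost $2$.

By Lemma \ref{lem:tangent}, the function $t=\mathcal T_a\sigma$ has cost $9$ for every $a<0$. It differs from $r_{\mu e^a}$ by a bounded function, so $t(Nx)/N\to r_{\mu e^a}(x)$ as $N\to\infty$. Thus $r_\alpha$, and with it $r_{1/\alpha}$, has cost $9$ for all $\alpha\in(0,\mu)$. Every positive number is a quotient of two numbers in $(0,\mu)$, and $r_\alpha\circ r_{\alpha'}=r_{\alpha\alpha'}$. Hence every $r_\alpha$ has cost $18$, and $\ELU_\nu=r_{\nu/\mu}\circ\sigma$ has cost $19$. Proposition \ref{prop:plane} gives the bounds $54$ and $57$. The last claim follows by replacing each layer of the networks in Theorem \ref{thm:curved} with at most $54$ layers.
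\end{proof}

The second coordinate is essential here. The proof of the next statement uses the classical fact that a nonpositive Schwarzian derivative is preserved by composition \cite{Singer}.

\begin{proposition}[Impossibility at Width One]\label{prop:one}
Let $\sigma$ be the set of all CELU and Softplus functions, which includes $\ELU_1$. If $\alpha\ne1$, then $D_1(\sigma,r_\alpha;R,\eps)=\infty$ for all sufficiently small $\eps$.
\end{proposition}
\begin{proof}
For a smooth $f$ with $f'\neq0$, put $w=|f'|^{-1/2}$. The Schwarzian derivative is $\mathcal Sf=-2w''/w$, and it satisfies $\mathcal S(f\circ g)=(\mathcal Sf\circ g)(g')^2+\mathcal Sg$. Hence the class of such $f$ with convex $w$ is closed under composition.

Up to rescaling, $w=e^{(-x)_+/2}$ for CELU and $w=(1+e^{-x})^{1/2}$ for Softplus. Both are convex. Mollifying $w$ shows that these activation functions, and thus all nonconstant networks of width one, are locally uniform limits of members of the class.

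Suppose that members $f_j$ of the class converge uniformly to $r_\alpha$ on $[-1,1]$. The mean value theorem gives points in $[-1,-\frac34]$, $[-\frac12,-\frac14]$, $[\frac14,\frac12]$ and $[\frac34,1]$ at which the values of $w_j$ tend to $\alpha^{-1/2},\alpha^{-1/2},1,1$. The first and third of the three resulting chord slopes of $w_j$ tend to $0$. By convexity the second does too, which forces $\alpha=1$.
\end{proof}

Softplus has no breakpoint from which to obtain a shear, so we build one from polynomials. We say that $\sigma$ has an \emph{exponential tail} if $e^x$ is a locally uniform limit of functions $a\sigma(bx+c)+d$. Examples are Softplus, the sigmoid, $\tanh$, SiLU and GELU (Appendix \ref{app:formulae}).

\begin{theorem}[Simulation by Smooth Activation Functions]\label{thm:softplus}
Let $\sigma$ have an exponential tail, and let $\tau$ be a LeakyReLU, ELU, CELU or SELU function. Then $D_k(\sigma,\tau;R,\eps)=O(\log^2(1/\eps))$ for every $k\ge2$.
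\end{theorem}
\begin{proof}
See Appendix \ref{app:softplus}.
\end{proof}

The bounds for single layers extend to whole networks.

\begin{corollary}[Efficient Equivalence between Variants of ReLU]
Let $\Phi$ be a network of width $k\ge2$ and depth $L$ whose activation functions are variants of ReLU, and let $X$ be a compact set of inputs. Let $\sigma$ be any single nonaffine variant of ReLU. Then $\Phi$ is within $\eps$ on $X$ of a $\sigma$ network of width $k$ and depth $O(\log^2(1/\eps))$. If $\Phi$ is a LeakyReLU network, then depth $O(\log(1/\eps))$ suffices for $\sigma=r_\beta$, and depth $54L$ suffices for ELU, CELU and SELU.
\end{corollary}
\begin{proof}
The hidden states of $\Phi$ on $X$ are bounded and its layers are Lipschitz. It is therefore enough to replace each layer, on a fixed cube, with accuracy $\eps/C$, where $C$ depends on $\Phi$ and $X$. Apply Theorems \ref{thm:slope}, \ref{thm:curved}, \ref{thm:elu} and \ref{thm:softplus}, and note that all Softplus functions are rescalings of one another.
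\end{proof}

\section{Discussion}
The equivalences between variants of ReLU are far cheaper than their coordinatewise proofs suggest. A second coordinate, even one that is already in use, lowers the cost of a fixed slope from $1/\eps$ to $\log(1/\eps)$. For $\ELU_1$, the function used in the experiments of \cite{YZZ}, it turns an impossible simulation into one of constant depth.

Some questions remain. We do not know whether the $O(\log^2(1/\eps))$ bounds are sharp. For $r_\beta$, Theorem \ref{thm:curved} gives only the lower bound $\Omega(\log(1/\eps))$, and for curved network activations at $k\ge2$ we have proved no lower bound. When $n<k\le m$, a fixed slope does not always allow exact simulation, but we do not know whether the depth must grow as $\eps\to0$. Finally, our constructions use large weights, so they describe expressive power and make no claim about numerical stability or training.

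\appendix
\section{Supplements}
\subsection{Activation Function Formulae}\label{app:formulae}
For $\mu,\lambda>0$, let $\ELU_\mu(x)=x$ if $x\ge0$ and $\ELU_\mu(x)=\mu(e^x-1)$ if $x<0$, and let
\[
\mathrm{CELU}_\mu(x)=\mu\,\ELU_1(x/\mu),\quad \mathrm{SELU}_{\lambda,\mu}=\lambda\,\ELU_\mu,\quad \mathrm{Softplus}_\mu(x)=\mu^{-1}\log(1+e^{\mu x}).
\]
Note that $\ELU_\mu=r_\mu\circ\ELU_1$. The sigmoid is $s(x)=\exp(-\mathrm{Softplus}_1(-x))$, and $\tanh x=2s(2x)-1$. SiLU is $xs(x)$, and GELU is $x$ times the standard normal distribution function. As $c\to\infty$, we have $\sigma(x-c)/\sigma(-c)\to e^x$ for $\mathrm{Softplus}_1$, the sigmoid and SiLU, and $\sigma(x/c-c)/\sigma(-c)\to e^x$ for GELU.

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:reflect}}\label{app:reflect}
Since $\mathcal R_{b'}t\to\mathcal R_bt$ uniformly as $b'\to b$, we may assume that $t$ is affine near $b$. Replace $t(x)$ by $(t(b)-t(b-x))/t'(b)$, which has the same cost. Now $t$ is increasing and is the identity on $[-3\delta,3\delta]$ for some $\delta\in(0,1)$. We have to show that
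\[
\tilde t(x)=\begin{cases}t(x),&x\ge0,\\-t(-x),&x\le0\end{cases}
\]
has cost $L+16$. Fix $M\ge1$ and $A\ge1+\max(M,t(M))$. Put
\[
h(x)=\frac{A+\delta}{\delta}(-x)_+-\frac A\delta(-x-\delta)_+ .
\]
Then $h(x)=0$ for $x\ge0$, $h(x)\le A-x$ on $[-\delta,0]$, and $h(x)=A-x$ for $x\le-\delta$. Let $H=H_3\circ H_2\circ S_h$, where
\[
H_2(u,v)=(u+(v-A)_+,\,v),\qquad H_3(u,v)=(u,v)+(u+v-A)_+\,(1,-1).
\]
Both $H$ and $H^{-1}$ are products of four elementary shears. By Lemma \ref{lem:shear}, the map $U=H^{-1}\circ P_t\circ H$ has cost $L+16$. We compute it for $|x|\le M$ and $|y|\le\delta/2$.

\emph{Case 1: $x\ge0$.} The map $H$ fixes $[0,A-1]\times[-\delta/2,\delta/2]$ pointwise. This rectangle contains $(x,y)$ and $(t(x),y)$, so $U(x,y)=(t(x),y)$.

\emph{Case 2: $x\le-\delta$.} For every such $x$, the three factors of $H$ act by
\[
(x,y)\mapsto(x,A-x+y)\mapsto(y,A-x+y)\mapsto(-x+3y,A-y).
\]
Put $x'=3y-t(-x+3y)$. Since $t(-x+3y)\ge t(\delta+3y)=\delta+3y$, we have $x'\le-\delta$. The same formula therefore gives $H(x',y)=P_tH(x,y)$, that is, $U(x,y)=(x',y)$.

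\emph{Case 3: $-\delta\le x\le0$.} The point $(u,v)=H_2S_h(x,y)$ satisfies $v-A\le y-x$ and $-\delta\le u\le\max(x,y)\le|y|$. Hence the first coordinate of $H(x,y)$ lies in $[-\delta,\delta+3|y|]\subset[-3\delta,3\delta]$. Thus $P_t$ fixes $H(x,y)$, and $U(x,y)=(x,y)$.

In all three cases $U(x,y)=(\tilde t(x)+O(|y|),y)$, because $t$ is Lipschitz. With $\Delta_\eta(x,y)=(x,\eta y)$, the maps $\Delta_\eta^{-1}U\Delta_\eta$ have cost $L+16$ and converge to $P_{\tilde t}$ uniformly on $[-M,M]^2$ as $\eta\to0$. Since $M$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
For $k=1$ we always have $k\le m$, and Theorem \ref{thm:slope} shows that the two sets differ. Let $k\ge2$, and write points of $\R^k$ as $(x,y)\in\R\times\R^{k-1}$.

\medskip\noindent\emph{Step 1: for every PL function $g$, the map $(x,y)\mapsto(x+g(y),y)$ lies in $G_\beta$.}

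The functions $g$ with this property form a vector space that contains the affine functions. Every PL function is a linear combination of maxima of affine functions \cite{WS}, so let $g=\max_{i\in S}a_i$ with $a_i$ affine. As in \cite{WS,KMPS}, we first reduce to affinely independent gradients.

If the gradients are affinely dependent, there is a partition $S=I\sqcup J$ into nonempty sets such that a convex combination of $(a_i)_{i\in I}$ exceeds a convex combination of $(a_j)_{j\in J}$ by a nonnegative constant. Then $\max_Ia\ge\min_Ja$ everywhere, and inclusion--exclusion gives
\[
\max_Ia=\min_{j\in J}\,\max_{I\cup\{j\}}a=\sum_{\emptyset\ne J'\subset J}(-1)^{|J'|-1}\max_{I\cup J'}a .
\]
This expresses $g$ through maxima over proper subsets of $S$.

By induction we may thus assume that the gradients are affinely independent. After subtracting an affine function and changing the coordinates $y$, we have $g=\max(0,y_1,\dots,y_p)$. Define $\tilde y_j=y_j-\sum_{i<j}(\tilde y_i)_+$ for $j\le p$. Induction on $j$ gives $\sum_{i\le j}(\tilde y_i)_+=\max(0,y_1,\dots,y_j)$. The substitution $y\mapsto\tilde y$ is a product of elementary shears. We perform it, add each $(\tilde y_j)_+$ to $x$, and undo it. By Lemma \ref{lem:shear}, this proves Step 1.

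Conjugating a kink by such a map shows that
\begin{equation}\label{eq:graph}
(x,y)\mapsto\bigl(K_{c(y),\gamma}(x),\,y\bigr)
\end{equation}
is a product of kinks and affine maps for every PL function $c$ and every $\gamma>0$. It lies in $G_\beta$ if $\gamma\in\beta^{\Z}$.

\medskip\noindent\emph{Step 2: sufficiency of $k>m$.}

We claim that every kink $B=B_{\ell,v}$ agrees with an element of $G_\beta$ on any given finite union $Z$ of hyperplanes. Let its ratio be $\alpha$, which we may assume is not $1$. Choose $v'$ with $\ell_0(v')=\alpha-1$ that is parallel to none of the hyperplanes. Since $B\circ B_{\ell,v'}^{-1}$ is an elementary shear, we may replace $v$ by $v'$. In suitable coordinates, $B(x,y)=(K_{0,\alpha}(x),y)$ and the hyperplanes are graphs $x=a_i(y)$, $1\le i\le N$.

Put $g_0=0$, and let $g_1\le\dots\le g_N$ be the pointwise increasing rearrangement of the functions $(a_i)_+$. All $g_i$ are PL. Write $\alpha=\theta\gamma+1-\theta$ with $\gamma\in\beta^{\Z}$ and $\theta\in[0,1]$. Let $V_i$ preserve $y$ and act on $x$ by the function that is the identity to the left of
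\[
\bigl[g_{i-1}(y),\ g_{i-1}(y)+\theta(g_i(y)-g_{i-1}(y))\bigr],
\]
has slope $\gamma$ on this interval, and has slope $1$ to its right. Each $V_i$ is a product of two maps \eqref{eq:graph} with slopes $\gamma^{\pm1}$, so $V=V_1\circ\dots\circ V_N\in G_\beta$. The map $V$ fixes $\{x\le0\}$ pointwise and sends $(g_i(y),y)$ to $(\alpha g_i(y),y)$. Hence $V=B$ on $Z$, as claimed.

Each activation layer of a network in $N^{\LR}_{m,n,k}$ is a product of $k$ kinks. The inputs of any one of these kinks form the image of $\R^m$ under a PL map. If $m<k$, this image lies in finitely many hyperplanes. We can therefore replace every kink by an element of $G_\beta$ without changing the function computed. Lemma \ref{lem:shear} then gives an $r_\beta$ network on each compact set.

\medskip\noindent\emph{Step 3: necessity of $k>m$.}

Let $2\le k\le m$. Further inputs and outputs can be ignored, so it suffices to treat $m=k$ and $n=1$. Fix a positive $\alpha\notin\beta^{\Z}$, and define
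\[
F(x,y)=x+(\alpha-1)\bigl(x_+-(x-b(y))_+\bigr),\qquad b(y)=(1-\|y\|)_+ .
\]
We have $F(x,y)=K_{\alpha b(y),1/\alpha}(K_{0,\alpha}(x))$. By \eqref{eq:graph}, $F$ agrees on $Q=[-2,2]^k$ with a LeakyReLU network of width $k$. Moreover, $F$ has the sign of $x$. Its slope ratio $\partial_x^+F/\partial_x^-F$ at $(0,y)$ is $\alpha$ if $\|y\|<1$ and $1$ if $\|y\|>1$.

Suppose that $F$ agrees on $Q$ with an $r_\beta$ network of width $k$. Cut this network just before its first non-injective affine map, which exists because the output is scalar. Then $F=\tilde F\circ W$ on $Q$, where $W\in G_\beta$ and $\tilde F$ is invariant under translations along some vector $e\ne0$.

Call an interior point $z=(0,y)$ of $Q$ \emph{regular} if $\|y\|\ne1$ and $W$ is affine on each side of $\{x=0\}$ near $z$. Regular points are dense in $Q\cap\{x=0\}$. Near a regular point there is an affine function $\ell$ with $\ell\circ W=d_\pm x$ for $\pm x\ge0$, where $d_\pm>0$. The two pieces of $W$ agree on $\{x=0\}$, so $d_+/d_-$ is the ratio of their determinants and lies in $\beta^{\Z}$. Near $W(z)$ we therefore have $\tilde F=c_\pm\ell$ for $\pm\ell\ge0$, with $c_\pm>0$ and
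\begin{equation}\label{eq:ratio}
c_+/c_-\in\alpha\beta^{\Z}\ \text{ if }\|y\|<1,\qquad c_+/c_-\in\beta^{\Z}\ \text{ if }\|y\|>1 .
\end{equation}
The number $c_+/c_-$ is the ratio of the gradient norms of $\tilde F$ on its positive and negative sides. It depends only on the germ of $\tilde F$ at $W(z)$.

Take a regular point $z$ with $\|y\|<1$. Along the line $W(z)+\R e$, the function $\tilde F$ vanishes and has the same germ up to translation. The curve $s\mapsto W^{-1}(W(z)+se)$, $s\ge0$, tends to infinity, and it stays in $\{x=0\}$ until it first reaches $\partial Q$. Hence it passes through an interior point $z'=(0,y')$ of $Q$ with $\|y'\|>1$. At all zeros of $\tilde F$ near $W(z')$, the ratio $c_+/c_-$ is the same as at $W(z)$. A regular point close to $z'$ now contradicts \eqref{eq:ratio}. \qed

\subsection{Proof of Theorem \ref{thm:curved}}\label{app:curved}
\emph{Lower bound.} Each listed $\tau$ satisfies $|\tau''|\ge c>0$ on $[-1,-\frac12]$. Along the first coordinate axis, a LeakyReLU network of width $k$ and depth $L$ has at most $2^{kL}$ pieces. It is thus affine on a subinterval of length $l\ge2^{-kL-1}$, where its error is at least $cl^2/16$. Hence $L=\Omega(\log(1/\eps))$.

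\medskip\noindent\emph{Upper bounds for $\ELU_1$.} Let $g(x)=1-e^{-x}$, so that
\begin{equation}\label{eq:add}
g(x)=g(b)+e^{-b}g(x-b).
\end{equation}
Fix $M\ge1$. Put $h=M2^{-n}$ and $\eta=h^2$, with $n$ so large that $4Mh\le1$. Choose $\delta\in\beta^{\Z}$ with $\eta/(2M\beta)\le\delta\le\eta/(2M)$, taking $\beta=2$ if all slopes are allowed. We construct increasing PL homeomorphisms $t_0,\dots,t_n$ that are the identity on $(-\infty,0]$ and satisfy
\[
e_i:=\max_{[0,2^ih]}|t_i-g|\le(4\cdot2^i-3)\eta\le4Mh .
\]
The identity serves as $t_0$. Given $t_i$ with $i<n$, put $b=2^ih$ and $c=t_i(b)\in(0,2]$. The function $\hat t=\mathcal R_{2b}\mathcal R_bt_i$ equals $t_i$ on $(-\infty,b]$, and
\[
\hat t(2b+s)=2c+t_i(s)\qquad(0\le s\le b).
\]
We now remove the part of its graph over $[b,2b]$ and rescale the part over $[2b,3b]$. Put $b'=b+b\delta/(1-\delta)$, so that $b'\le b+\eta\le2b$, and define three maps.
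\begin{itemize}
\item $\varphi$ is the identity up to $b$, has slope $1/\delta$ on $[b,b']$, and has slope $1$ afterwards. Thus $\varphi(x)=x+b$ for $x\ge b'$.
\item $\psi$ is the identity up to $c$, has slope $\delta$ on $[c,2c]$, and has slope $1$ afterwards.
\item $K=K_{c',e^{-b}}$ with $c'=(1+\delta)c$. For a fixed slope, $K$ is instead the approximation from Lemma \ref{lem:stretch}, with error at most $\eta$ on $[c',c'+2]$.
\end{itemize}
Let $t_{i+1}=K\circ\psi\circ\hat t\circ\varphi$. It equals $t_i$ on $(-\infty,b]$. On $[b',2b]$ it is within $\eta$ of $(1+\delta)c+e^{-b}t_i(x-b)$. By \eqref{eq:add} and $\delta c\le\eta$, it is within $2e_i+2\eta$ of $g$ there. On $[b,b']$, monotonicity increases this bound by at most $\eta$. Hence $e_{i+1}\le2e_i+3\eta$, which completes the induction.

The function $-t_n(-x)$ is within $4M^22^{-n}$ of $\ELU_1$ on $[-M,\infty)$. If all slopes are allowed, each step adds $32+2+2+1$ to the cost, so the total is $37n$. For $r_\beta$, Lemmas \ref{lem:shear} and \ref{lem:stretch} show that $\varphi$, $\psi$ and $K$ have cost $O(n)$, so the total is $O(n^2)$.

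\medskip\noindent\emph{Upper bounds for the other functions.} We have $e^x=e^M(1+\ELU_1(x-M))$ for $x\le M$. So the same rates hold for the exponential on any compact interval.

The functions $t_n$ were built from stretches by composition and reflection. Since $K_{c,\gamma}^{-1}=K_{c,1/\gamma}$ and $(\mathcal R_bt)^{-1}=\mathcal R_{t(b)}(t^{-1})$, their inverses obey the same cost bounds. If an increasing homeomorphism $t$ is within $\eps$ of $\exp$ on $[-M,M]$ and $\eps$ is small, then $t^{-1}$ is within $e^M\eps$ of $\log$ on $[e^{1-M},e^{M-1}]$. So the same rates hold for the logarithm on compact subsets of $(0,\infty)$.

By Appendix \ref{app:formulae}, every listed $\tau$ is a fixed finite composition of affine functions, $r_\mu$, $\ELU_1$, $\exp$ and $\log$. These are locally Lipschitz, so composing their approximations changes the error by a constant factor. Proposition \ref{prop:plane} completes the proof. \qed

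\subsection{Proof of Lemma \ref{lem:tangent}}\label{app:tangent}
Normalize so that $a=0$, $t(0)=0$ and $t'(0)=1$. Then $t(u)=u+O(u^2)$ near $0$. Implied constants below depend only on $t$. Let $\lambda=c\eps/M^2$ with a small constant $c>0$, and let $\eta=\lambda^4$. Define
\[
H(x,y)=\bigl(u,\ r_{1/\lambda}(u)-x\bigr),\qquad u=r_\lambda(x)+y .
\]
The inverse $(x,y)=H^{-1}(u,v)$ is given by $x=r_{1/\lambda}(u)-v$ and $y=u-r_\lambda(x)$, and it is $(3/\lambda)$-Lipschitz. Each of $H$ and $H^{-1}$ consists of two copies of $S_{\ReLU}$ and linear maps whose coefficients are polynomially bounded in $1/\lambda$. Moreover,
\[
H(x,y)=\begin{cases}(x+y,\ y),&x\ge0\text{ and }x+y\ge0,\\ (\lambda x+y,\ y/\lambda),&x\le0\text{ and }\lambda x+y\le0.\end{cases}
\]
We compute $U=H^{-1}\circ P_t\circ H$ for $|x|\le M$ and $|y|\le\eta$. For small $c$ we have $u\ge-1/2$ at all these points, and also $t(3\eta)\ge\eta$ and $t(-3\eta)\le-\eta$.

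\emph{Case 1: $x\ge4\eta$.} Here $t(x+y)\ge\eta$. With $x'=t(x+y)-y$, the first formula for $H$ applies to both $(x,y)$ and $(x',y)$. So $U(x,y)=(x',y)$, and $x'=t(x)+O(\eta)$.

\emph{Case 2: $x\le-4\eta/\lambda$.} Here $u=\lambda x+y\le-3\eta$, so $t(u)\le-\eta$. With $x'=(t(u)-y)/\lambda$, the second formula applies to both $(x,y)$ and $(x',y)$. So $U(x,y)=(x',y)$, and $x'-x=(t(u)-u)/\lambda=O(M^2\lambda)$.

\emph{Case 3: $|x|\le4\eta/\lambda$.} Here $|u|\le5\eta/\lambda$, so
\[
\|U(x,y)-(x,y)\|\le\frac3\lambda|t(u)-u|=O(\eta^2/\lambda^3)=O(\lambda\eta).
\]
Also $\mathcal T_0t(x)=x+O(\lambda)$.

Put $\Delta(x,y)=(x,\eta y/M)$. The three cases show that $\Delta^{-1}U\Delta$ is within $O(M^2\lambda)$ of $P_{\mathcal T_0t}$ on $[-M,M]^2$. For small $c$ this is at most $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:softplus}}\label{app:softplus}
Call a planar map \emph{cheap} if, for all $0<\eps<1/2$, it is within $\eps$ on $[-1/\eps,1/\eps]^2$ of a map of cost $O(\log^2(1/\eps))$. By hypothesis, $\exp$ has cost $1$.

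\medskip\noindent\emph{Step 1: polynomial shears.} Since $\delta^{-2}(e^{\delta x+\delta^2y}-1-\delta x)\to y+x^2/2$, the map $S_\varphi$ has cost $1$ for every quadratic polynomial $\varphi$. The same is true of $J(x,y)=(\varphi(x)+\delta y,x)$ and of its inverse. For a polynomial $G$,
\[
J^{-1}S_{-\delta G'}J(x,y)=\Bigl(x',\ y+\frac{\varphi(x)-\varphi(x')}\delta\Bigr),\qquad x'=x-\delta G'(\varphi(x)+\delta y).
\]
As $\delta\to0$, this converges locally uniformly to $S_{(G\circ\varphi)'}$. Thus, if $S_{G'}$ has cost $L$, then $S_{(G\circ\varphi)'}$ has cost $L+2$.

A polynomial $\Gamma(u)=\sum_{i<I}c_iu^{2^i}$ equals $c_0u+\tilde\Gamma(u^2)$, where $\tilde\Gamma$ has the same form with $I-1$ terms. By induction, $S_{\Gamma'}$ has cost $2I-2$. Substituting $u=1-\kappa x^2$ with $\kappa>0$, we find that for arbitrary coefficients $w_i$,
\begin{equation}\label{eq:poly}
S_f\ \text{ has cost }2I,\qquad\text{where } f(x)=x\sum_{i=0}^{I-1}w_i(1-\kappa x^2)^{2^i-1}.
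\end{equation}

\medskip\noindent\emph{Step 2: $S_{\ReLU}$ is cheap.} For $s\in[0,1]$,
\[
\sqrt s=\frac1{2\sqrt\pi}\int_\R f_s(z)\,dz,\qquad f_s(z)=\bigl(1-\exp(-se^z)\bigr)e^{-z/2}.
\]
We use the following bound for the trapezoidal rule \cite[Theorem 5.1]{TW}. Suppose that $f$ is analytic in the strip $|\operatorname{Im}z|<a$, tends to $0$ uniformly at infinity there, and has $L^1$ norm at most $B$ on each horizontal line of the strip. Then
\[
\Bigl|h\sum_{j\in\Z}f(jh)-\int_\R f\Bigr|\le\frac{2B}{e^{2\pi a/h}-1}.
\]
Since $|f_s(z)|\le2e^{-|\operatorname{Re}z|/2}$ for $|\operatorname{Im}z|<\pi/2$, this applies with $a=\pi/2$ and $B=8$. Take $h=(\log2)/N$ with an integer $N\ge2$, and keep the terms with $-N^2\le j<N^2$. The total error is $O(2^{-N/2})$, uniformly in $s$.

The retained values $e^{jh}$ are the numbers $\kappa_p2^i$, where $\kappa_p=2^{-N+p/N}$, $0\le p<N$ and $0\le i<2N$. Their weights $w_{p,i}=h(\kappa_p2^i)^{-1/2}/(2\sqrt\pi)$ have sum $O(2^{N/2})$. For $0\le\xi\le1/2$ and an integer $q\ge0$, both $(1-\xi)^q$ and $e^{-(q+1)\xi}$ lie in $[e^{-q\xi}-\xi,\,e^{-q\xi}]$. For the first of them, this follows from $e^{-q\xi}-(1-\xi)^q\le qe^{-(q-1)\xi}\xi^2/2\le\xi$. Taking $\xi=\kappa_px^2\le2^{1-N}$ and $q=2^i-1$, we see that
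\[
g(x)=x\sum_{p,i}w_{p,i}\Bigl(1-(1-\kappa_px^2)^{2^i-1}\Bigr)
\]
is within $O(2^{-N/2})$ of $x|x|$ on $[-1,1]$.

Applying \eqref{eq:poly} once for each $p$ shows that $S_g$ has cost $4N^2$. With $\delta=2^{-N/4}$, the function $(g(x+\delta)-g(x))/(2\delta)$ is within $O(2^{-N/4})$ of $|x|$ on $[-\frac12,\frac12]$ for large $N$, and its shear has cost $8N^2$. Since $x_+=(x+|x|)/2$ is positively homogeneous, rescaling shows that $S_{\ReLU}$ is cheap.

\medskip\noindent\emph{Step 3: conclusion.} Let $t$ be as in Lemma \ref{lem:tangent}, and suppose that $P_t$ is cheap. Apply the lemma with $M=1/\eps$. All intermediate values of the resulting composition are polynomially bounded in $1/\eps$. So are the Lipschitz constants of its factors within distance $1/2$ of these values. We may therefore replace its five nonaffine factors by approximations of accuracy $\eps^{C'}$, for a large constant $C'$, at an additional error of at most $\eps$. Hence $P_{\mathcal T_at}$ is cheap.

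Taking $t(x)=1-e^{-x}$ and $a=0$ shows that $P_{\ELU_1}$ is cheap, because $\ELU_1(x)=-\mathcal T_0t(-x)$. Next take $t=\ELU_1$ and $a=\log\alpha$ with $0<\alpha<1$. The function $\eps\,\mathcal T_at(x/\eps)$ is within $O(\eps)$ of $r_\alpha$ on $\R$, so $P_{r_\alpha}$ is cheap, and so is $P_{r_{1/\alpha}}$. The remaining targets are rescalings of $r_\mu\circ\ELU_1$. Proposition \ref{prop:plane} completes the proof. \qed

\end{document}
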